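\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Optimal averaging with missing data: hardness of the exact problem
and an approximation scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider spatial averages formed from $n$ stations with fixed positive
weights, rescaled over the stations that report. Stations report
independently of each other and of the field, with a common probability
$\alpha$, and the second moments of their errors are known. For $\alpha=1$
the best weights solve a convex quadratic program. For $\alpha<1$ earlier
work has minimized approximations to the mean squared error, and we study
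the exact problem. For every fixed rational $0<\alpha<1$ we prove that its
minimum is NP-hard to approximate within any constant factor. The difficulty
is governed by one number, the ratio $\kappa$ of the largest to the smallest
mean squared error of a single station. For arbitrary correlations we find
weights within a factor $1+\eps$ of the global minimum by solving convex
quadratic programs. Their number is bounded independently of $n$, and for
fixed $\alpha$ and $\eps$ it is quasi-polynomial in $\kappa$. Under the
exponential time hypothesis this dependence is optimal up to the power of
$\log\kappa$ in the exponent. We also obtain a sharp lower bound on the
error caused by missing data, and show that for fixed $\alpha$ and $\kappa$
a single quadratic program is nearly optimal whenever all the weights it
returns are small.
\end{abstract}

\section{Introduction}

Regional and global means of rainfall or temperature are usually weighted
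sums of station records. Optimal averaging (OA) chooses the weights so that
the mean squared error (MSE) of the result is least
\citep{Vinnikov1990,Gandin1993,Shen1994}. If every station reports, the MSE
is a convex quadratic function of the weights, and its minimum over
nonnegative weights can be found exactly in polynomial time
\citep{Kozlov1980}.

\citet{Seshadri2018} extended OA to stations that fail to report at random,
with the remaining weights rescaled to sum to one. The estimate is then a
ratio. That paper expanded the ratio by the delta method, simplified the
result to a quadratic form, and observed that the weights so obtained are
only approximately optimal. For prescribed weights, \citet{Seshadri2026}
have since determined when the expansion converges and bounded its
truncation error. They also found that it can be unreliable when the weights
are concentrated. Such results do not locate the minimum, because
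concentrated weights are among the competitors. The exact MSE averages over
$2^n$ reporting patterns and is not in general convex. Even a station of
negligible weight matters, since it takes over when the heavier ones are
silent. We know of no earlier efficient method with a guarantee relative to
the exact minimum for general correlations. The present paper gives such a
method and proves limits on what any method can achieve.

The setting is the following. Observations $r_1,\dots,r_n$ and the true
spatial average $\upsilon$ are random variables with finite second moments.
The reporting indicators $s_i$ are independent of these and of each other,
and equal one with probability $\alpha\in(0,1)$. We write
\[
q=1-\alpha,\qquad \lambda=q/\alpha,\qquad p=1-q^n .
\]
The estimate is $\sum_i\beta_is_ir_i/\sum_i\beta_is_i$. Its MSE depends on
the station errors $x_i=r_i-\upsilon$ only through their matrix $C$ of
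second moments, which includes bias, spatial variability and instrument
noise. We therefore regard the $x_i$ as Euclidean vectors with
$\langle x_i,x_j\rangle=C_{ij}$, and let $\E$ denote expectation over
reporting alone. Put
\begin{equation}
R=\sum_i\beta_is_ix_i,\qquad S=\sum_i\beta_is_i,\qquad
F(\beta)=\E\,\|R/S\|^2,\qquad F^*=\inf_{\beta\in(0,\infty)^n}F(\beta),
\label{eq:F}
\end{equation}
with $0/0=0$. Then $F/p$ is the MSE given that some station reports. Zero
weights are included as limits. We assume $\sigma_i^2=C_{ii}>0$ and define
\[
\kappa=\max_i\sigma_i^2\big/\min_i\sigma_i^2 .
\]
This number involves only the diagonal of $C$, which may be any positive
semidefinite matrix, singular or not. For the global mean of an isotropic
field on the sphere, measured by identical instruments, $\kappa=1$ wherever
the stations are placed. Inputs to algorithms are rational numbers written
in binary.

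\begin{theorem}\label{thm:scheme}
There is a deterministic algorithm that, given $C$ and
$\alpha,\eps\in(0,1)$, returns positive weights with
$F(\beta)\le(1+\eps)F^*$. It solves at most
\begin{equation}
\exp\big\{O(\alpha^{-2}\eps^{-6}\ell^{5})\big\},\qquad
\ell=\log\frac{\kappa}{\alpha q\eps},
\label{eq:count}
\end{equation}
convex quadratic programs in at most $n$ variables. Its running time is at
most \eqref{eq:count} times a fixed polynomial in the length of the input.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix any rational $\alpha\in(0,1)$. The following statements hold both for
estimating $F^*$ and for finding weights.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
comes within a factor $2^{(\log n)^c}$ of $F^*$ for all $C$, for any fixed
$0<c<1$. In particular none comes within a constant factor.
\item[(b)] Under the exponential time hypothesis there is $c>0$ such that no
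algorithm comes within a factor $2$ of $F^*$ for all $C$ in time
$\exp\{(\log\kappa)^c\}$ times a polynomial in the length of the input.
\item[(c)] Unless $\mathrm P=\mathrm{NP}$, no algorithm comes within a factor
$1+\eps$ of $F^*$ in time polynomial in the length of the input and
$\log(1/\eps)$, even if $\kappa\le2$.
\end{enumerate}
\end{theorem}

The exponential time hypothesis states that satisfiability of 3-CNF formulas
in $\nu$ variables needs time exponential in $\nu$
\citep{Impagliazzo2001}. Under it, for fixed $\alpha$ and $\eps$, the cost
of OA with missing data is $\exp\{(\log\kappa)^{\Theta(1)}\}$ for large
$\kappa$, apart from polynomial factors.

The closest algorithmic work is that of \citet{Daskalakis2014}, who give an
additive approximation scheme for maximizing the probability that
$\sum_i\beta_is_i$ reaches a threshold. We borrow from them, and from
\citet{Servedio2007}, the division of sorted weights into a short head and
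an evenly spread tail. In their problem the order of the optimal weights is
known beforehand. Here it depends on the correlations, and the main task is
to find the heavy stations without trying all subsets. General sums of
ratios are known to be NP-hard to optimize \citep{Freund2001}. That does not
decide our problem, in which all $2^n$ ratios share the same vectors and
have prescribed probabilities.

Section 2 gives an exact formula for the MSE and a sharp lower bound.
Section 3 examines when a single quadratic program suffices, and then proves
Theorem~\ref{thm:scheme}. Section 4 proves Theorem~\ref{thm:hard}.

\section{Exact statistics of a spatial average}

\subsection{An integral formula}

Let $w_i=\beta_is_i/S$ be the weight that station $i$ actually receives. We
remove the denominator by a Laplace transform, a standard device for
negative moments \citep{Cressie1981}. Define
\[
L(t)=\prod_i\big(q+\alpha e^{-t\beta_i}\big),\qquad
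\alpha_i(t)=\frac{\alpha e^{-t\beta_i}}{q+\alpha e^{-t\beta_i}} .
\]

\begin{lemma}\label{lem:exact}
For any vectors $x_i$ of lengths $\sigma_i$ and any positive weights,
\begin{equation}
F(\beta)=\int_0^\infty tL(t)\Big\{\Big\|\sum_i\beta_i\alpha_i(t)x_i\Big\|^2
+\sum_i\beta_i^2\alpha_i(t)\big(1-\alpha_i(t)\big)\sigma_i^2\Big\}\,dt ,
\label{eq:exact}
\end{equation}
and consequently
\begin{equation}
F(\beta)\ge q\sum_i\sigma_i^2\,\E w_i^2 .
\label{eq:diag}
\end{equation}
\end{lemma}

\begin{proof}
We have $S^{-2}=\int_0^\infty te^{-tS}dt$ if $S>0$, and $R=0$ if $S=0$.
Hence $F=\int_0^\infty t\,\E(\|R\|^2e^{-tS})\,dt$. Under the probability
with density $e^{-tS}/L(t)$ the $s_i$ are independent with means
$\alpha_i(t)$, which gives Eq.~\eqref{eq:exact}. In the same way
$\E w_i^2=\int_0^\infty tL(t)\beta_i^2\alpha_i(t)\,dt$. Drop the first term
of Eq.~\eqref{eq:exact} and use $1-\alpha_i(t)\ge q$.
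\end{proof}

The sum in Eq.~\eqref{eq:diag} is the value that $F$ would take if $C$ were
diagonal. Thus cancellation between stations can never reduce the error
below a fraction $q$ of that value.

\subsection{The least error caused by missing data}

\begin{theorem}\label{thm:floor}
Let $n\ge2$ and $K=\sum_is_i$. For every $C$ and all positive weights,
\[
F(\beta)\ge V_n\min_i\sigma_i^2,\qquad
V_n=\E\Big[\frac{n-K}{(n-1)K};\,K\ge1\Big].
\]
Equality holds for equal weights if the $\sigma_i$ are equal and
$\sum_ix_i=0$. Moreover, equal weights minimize $F$ whenever $C$ has
constant diagonal and constant row sums.
\end{theorem}

\begin{proof}
Let $V(\beta)=\int_0^\infty tL\sum_i\beta_i^2\alpha_i(1-\alpha_i)\,dt$, so
that $F\ge V\min_i\sigma_i^2$. Put
$u_i(t)=-\log(q+\alpha e^{-t\beta_i})$ and $\psi=\sum_iu_i$. For identical
unit vectors $F=p$, and so Eq.~\eqref{eq:exact} gives
\[
p-V(\beta)=\int_0^\infty t\,\psi'(t)^2e^{-\psi(t)}dt .
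\]
For $z\ge0$ write $u=-\log(q+\alpha e^{-z})$ and $a=du/dz$, and define
$\phi(u)=za$. Since $da/dz=-a(1-a)$, we have $\phi'(u)=1-z(1-a)$. This is
decreasing, so $\phi$ is concave. Therefore
$t\psi'=\sum_i\phi(u_i)\le n\phi(\psi/n)$, and
\[
p-V(\beta)\le\int_0^{n\log(1/q)}n\,\phi(u/n)\,e^{-u}du ,
\]
with equality for equal weights. The right side does not depend on $\beta$,
so equal weights minimize $V$.

Now take equal weights and unit vectors with sum zero. The first term of
Eq.~\eqref{eq:exact} vanishes, so $F=V$. The average inner product of two
distinct vectors is $-1/(n-1)$, so the MSE given $K\ge1$ is
$(n-K)/\{(n-1)K\}$. Hence the minimum of $V$ is $V_n$, and the case of
equality follows.

For the last statement let $\mu=n^{-1}\sum_ix_i$. The vectors $x_i-\mu$ are
orthogonal to $\mu$, have equal lengths and sum to zero. So $F$ is
$p\|\mu\|^2$ plus the corresponding function for these vectors, which equal
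weights minimize.
\end{proof}

For fixed $\alpha$ and large $n$, $V_n\sim\lambda/n$. This limit applies
however smooth the field is.

\section{Optimal averaging to any accuracy}

In this section we choose units so that $\min_i\sigma_i^2=1$. We use the
following fact several times. If $w,w'$ are probability vectors and
$\|y_i\|^2\le\Lambda$ for all $i$, then
\begin{equation}
\Big|\,\big\|\textstyle\sum_iw_iy_i\big\|^2-\big\|\sum_iw_i'y_i\big\|^2\Big|
\le2\Lambda\,\|w-w'\|_1 .
\label{eq:lip}
\end{equation}

\subsection{Treating some stations exactly}

For $0<\theta\le1$ let $g$ be Huber's function, $g(y)=y^2$ for
$0\le y\le\theta$ and $g(y)=2\theta y-\theta^2$ for $y>\theta$. It is convex
and differentiable, and $g(y)\le\min(y^2,2\theta y)$. Given a set $H$ of
stations, positive weights $b$ on $H$, and a probability vector $\pi$ on the
other stations, define
\begin{equation}
\Psi_{H,b}(\pi)=\E\,
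\frac{\big\|\sum_{i\in H}b_is_ix_i+\sum_{i\notin H}\pi_ix_i\big\|^2
+\lambda\sum_{i\notin H}\sigma_i^2g(\pi_i)}
{\big(1+\sum_{i\in H}b_is_i\big)^2}.
\label{eq:psi}
\end{equation}
This is convex in $\pi$. We call $\pi$ \emph{capped} if all
$\pi_i\le\theta$. For capped $\pi$ it is a quadratic function, whose
coefficients are sums of $2^{|H|}$ terms. It treats the reporting of $H$
exactly, and replaces the rest of the denominator by its mean.

\begin{lemma}\label{lem:upper}
Let $\pi$ be capped, $y=\sum_i\pi_i^2$, $0<\eps\le1/2$ and $\zeta>0$. Put
$\beta_i=b_i$ for $i\in H$ and $\beta_i=\pi_i/\alpha$ otherwise, and then
replace zero weights by $\zeta$. Then
\[
F(\beta)\le(1-\eps)^{-2}\,\Psi_{H,b}(\pi)
+\kappa e^{-\alpha\eps^2/(2y)}+8\kappa n\zeta .
\]
\end{lemma}

\begin{proof}
The sum $Z=\sum_{i\notin H}\pi_is_i/\alpha$ has mean one. Its terms are
independent and nonnegative, and their second moments add up to $y/\alpha$.
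Chernoff's argument with $e^{-u}\le1-u+u^2/2$, $u\ge0$, shows that
$Z<1-\eps$ has probability at most $e^{-\alpha\eps^2/(2y)}$
\citep{Maurer2003}. On that event the squared error is at most $\kappa$.

Compute $R$ and $S$ before the zeros are replaced. If $Z\ge1-\eps$ then
$S\ge(1-\eps)(1+\sum_{i\in H}b_is_i)$. The numerator in
Eq.~\eqref{eq:psi} is the mean of $\|R\|^2$ given the indicators of $H$, so
we obtain the first term. On the same event, replacing the zeros changes $w$
by at most $4n\zeta$ in $\ell_1$, and Eq.~\eqref{eq:lip} gives the last
term.
\end{proof}

\subsection{When one quadratic program suffices}

Replacing the whole denominator by its mean gives, for a probability vector
$\beta$,
\[
Q(\beta)=\Big\|\sum_i\beta_ix_i\Big\|^2+\lambda\sum_i\sigma_i^2\beta_i^2 .
\]
This plays the role of the quadratic approximation in
\citet{Seshadri2018}. Let $\hat\beta$ minimize it, with value $Q^*$. By
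$F(\hat\beta)$ we mean the limit as zero weights are replaced by
$\zeta\downarrow0$.

\begin{proposition}\label{prop:qp}
Let $\theta=\max_i\hat\beta_i$ and $y=\sum_i\hat\beta_i^2$. For
$0<\eps\le1/2$,
\[
\frac{p^2\,Q^*}{(1+\sqrt{2\lambda\theta})^2}\le F^*\le F(\hat\beta)
\le\Big\{\frac1{(1-\eps)^2}
+\frac{\kappa}{\lambda y}\,e^{-\alpha\eps^2/(2y)}\Big\}Q^* .
\]
Hence, for fixed $\alpha$ and $\kappa$, $F(\hat\beta)/F^*\to1$ as
$\theta\to0$, uniformly in $n$ and $C$.
\end{proposition}

\begin{proof}
The upper bound is Lemma~\ref{lem:upper} with $H$ empty, together with
$Q^*\ge\lambda y$. For the lower bound take any positive weights, and put
$a_i=\E w_i/p$ and $\mu=\sum_ia_ix_i$. Then
$F=p\|\mu\|^2+\E\|\sum_iw_i(x_i-\mu)\|^2$. Apply Eq.~\eqref{eq:diag} to the
vectors $x_i-\mu$ and use $\E w_i^2\ge(\E w_i)^2/\alpha$. This gives
\[
F\ge p^2\Delta,\qquad
\Delta=\|\mu\|^2+\lambda\sum_ia_i^2\|x_i-\mu\|^2 .
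\]
The convex function $\Psi_\emptyset$ has the same value and gradient as $Q$
at $\hat\beta$, so it too is minimized there. By the triangle inequality and
$\sum_ig(a_i)\le2\theta$,
\[
\sqrt{Q^*}\le\sqrt{\Psi_\emptyset(a)}
\le\sqrt\Delta+\sqrt{2\lambda\theta}\,\|\mu\|
\le(1+\sqrt{2\lambda\theta})\sqrt\Delta .
\]
The limit follows because $y\le\theta$ and $n\ge1/\theta$.
\end{proof}

Without a condition of this kind the program can be wrong by a factor of
order $\kappa$. Take (before rescaling) $x_1=(1,1)$, $x_2=(-T,1)$ and
$x_3=\dots=x_n=(0,3/\alpha)$, with $T$ large. Then $Q^*\le2/\alpha$. With
$\hat\mu=\sum_i\hat\beta_ix_i$, optimality requires
$\langle x_i,\hat\mu\rangle+\lambda\sigma_i^2\hat\beta_i\ge Q^*$, with
equality if $\hat\beta_i>0$. For $i\ge3$ the left side is at least
$3/\alpha$, so $\hat\beta_i=0$. The choice $\hat\beta_1=1$ violates the
condition at $i=2$, so $\hat\beta_2>0$. Station 2 then takes over when
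station 1 is silent, and $F(\hat\beta)\ge\alpha qT^2$. But giving station 2
a vanishing weight shows that $F^*\le9/\alpha^2+q^{n-1}(T^2+1)$, which is
bounded when $n$ is large enough.

\subsection{The general algorithm}

Let $\eps\le1/10$. We shall obtain the factor $1+30\eps$, and
Theorem~\ref{thm:scheme} follows on replacing $\eps$ by $\eps/30$. With
$\ell$ as in Eq.~\eqref{eq:count}, set
\[
\frac1\theta=\Big\lceil\frac{24\ell}{\alpha\eps^3}\Big\rceil,\qquad
\delta=\eps\alpha q\theta^2,\qquad
h=\Big\lceil\frac1\alpha\log\frac\kappa\delta\Big\rceil,\qquad
D=h+\Big\lceil\frac1\theta\log\frac{4\kappa}{\theta\delta}\Big\rceil .
\]
The logarithms may be rounded upward. Then
$D=O(\alpha^{-1}\eps^{-3}\ell^2)$, and
\begin{equation}
\kappa e^{-\alpha\eps^2/(2y)}\le\eps\alpha qy^2\qquad(0<y\le\theta).
\label{eq:tail}
\end{equation}
To see this, put $z=\alpha\eps^2/(2y)\ge12\ell$. Since $e^\ell\ge40$, we
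have $4z^2e^{-z}\le9e^{-z/2}\le e^{-5\ell}\le\eps^5\alpha^3q/\kappa$, which
is Eq.~\eqref{eq:tail}.

Weights on $H$ are taken from a finite set, which is constructed in
Appendix~1.

\begin{lemma}\label{lem:net}
For $m\ge1$ and $0<\eta<1$ one can list $(2m/\eta)^{O(m)}$ rational vectors
in $(0,\infty)^m$ with the following property. For every
$c\in(0,\infty)^m$ there is a listed $c'$ such that, on every nonempty set
of coordinates, the restrictions of $c$ and $c'$, each rescaled to sum to
one, differ by at most $5\eta$ in $\ell_1$.
\end{lemma}

Small networks are treated directly. By Eq.~\eqref{eq:diag} for the heaviest
station, $F\ge\alpha q/n^2$. If $n<D+1/\theta$, we use
Lemma~\ref{lem:net} with $m=n$ and $\eta=\eps\alpha q/(10\kappa n^2)$, and
evaluate $F$ at each listed vector by summing over reporting patterns. By
Eq.~\eqref{eq:lip} the best one is within a factor $1+\eps$ of $F^*$. The
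cost is $e^{O(D\ell)}$ times a polynomial. From now on $n\ge D+1/\theta$, so
capped vectors exist whenever $|H|\le D$.

Apply Lemma~\ref{lem:net} with $m=|H|+1$ and $\eta=\delta/(20\kappa)$.
Rescale each vector so that its last coordinate is one, and let
$\mathcal N_H$ be the resulting set of weights on $H$. For every positive
$b$ there is $b'\in\mathcal N_H$ such that
\begin{equation}
|\Psi_{H,b}(\pi)-\Psi_{H,b'}(\pi)|\le\delta
\quad\text{for all probability vectors }\pi .
\label{eq:net}
\end{equation}
Indeed, append to $\sum_i\pi_ix_i$ a new coordinate whose square is
$\lambda\sum_i\sigma_i^2g(\pi_i)\le2\lambda\theta\kappa\le\kappa$. The ratio
in Eq.~\eqref{eq:psi} is the squared length of a weighted average of this
vector and the reporting $x_i$, $i\in H$. So Eq.~\eqref{eq:lip} applies with
$\Lambda=2\kappa$. If $H$ is empty there is no $b$ to choose and no error.

The algorithm starts by processing the empty set. To \emph{process} $H$, it
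does the following for each $b\in\mathcal N_H$.
\begin{enumerate}
\item Minimize $\Psi_{H,b}$ over capped vectors, obtaining $\pi^\circ$.
\item Record $(H,b,\pi^\circ)$ with the score $\Psi_{H,b}(\pi^\circ)$,
increased by $\delta$ if $H$ is not empty.
\item If $|H|<D$, process $H\cup\{i\}$ for every station $i$ with
$\pi_i^\circ=\theta$.
\end{enumerate}
Finally it takes the triple of least score and returns the weights of
Lemma~\ref{lem:upper}, with $\zeta=\eps\Psi_{H,b}(\pi^\circ)/(8\kappa n)$.

At most $1/\theta$ stations reach the cap in any program, and
$|\mathcal N_H|\le e^{O(D\ell)}$. So at most $e^{O(D^2\ell)}$ programs are
solved, which is the bound \eqref{eq:count}. Each can be solved exactly in
time polynomial in its size \citep{Kozlov1980}.

By Eq.~\eqref{eq:tail}, the exponential term of Lemma~\ref{lem:upper} is at
most $\delta$. If $H$ is empty it is also at most
$\eps\lambda y\le\eps\Psi_\emptyset(\pi^\circ)$. Hence the returned weights
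satisfy
\begin{equation}
F\le(1+5\eps)\times\text{least score}.
\label{eq:score}
\end{equation}
It remains to compare the least score with $F^*$.

\subsection{Comparison with arbitrary weights}

We first show that a competitor may be assumed to have few heavy stations.
This is the critical index argument of \citet{Servedio2007}, with sums of
weights in place of sums of squares.

\begin{lemma}\label{lem:head}
For any positive $\beta$ there are positive weights $\beta'$ and a set $U$
of at most $D$ stations such that
\begin{equation}
\beta_j'\le\theta\sum_{i\notin U}\beta_i'\qquad\text{for all }j\notin U .
\label{eq:head}
\end{equation}
Either $U$ is empty and $\beta'=\beta$, or else $\delta\le\eps F(\beta)$ and
$F(\beta')\le F(\beta)+3\delta$.
\end{lemma}

\begin{proof}
Sort the weights in decreasing order and put $T_k=\sum_{i\ge k}\beta_i$. If
$\beta_1\le\theta T_1$, take $U$ empty. Otherwise Eq.~\eqref{eq:diag} gives
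$F(\beta)\ge q\alpha\theta^2=\delta/\eps$. If $\beta_k\le\theta T_k$ for
some $k\le D+1$, take $U=\{1,\dots,k-1\}$ and $\beta'=\beta$.

In the remaining case $T_{k+1}<(1-\theta)T_k$ for all $k\le D$, so
\[
T_{D+1}\le e^{-\theta(D-h)}\,\beta_h/\theta\le\delta\beta_h/(4\kappa).
\]
Take $U=\{1,\dots,D\}$ and replace the other weights by their average. Then
Eq.~\eqref{eq:head} holds because $n-D\ge1/\theta$. If one of the first $h$
stations reports, the stations outside $U$ have a share of at most
$\delta/(4\kappa)$ both before and after the change. So $w$ moves by at most
$\delta/\kappa$ in $\ell_1$, and the squared error by at most $2\delta$. The
opposite event has probability $q^h\le\delta/\kappa$ and contributes at most
$\delta$.
\end{proof}

The next lemma is the main step. Even when $H$ omits some heavy stations,
the function $\Psi$ takes a value that is hardly larger than the exact error
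of the competitor, at a point where only heavy stations exceed the cap.

\begin{lemma}\label{lem:relax}
Let $\beta'$ and $U$ be as in Lemma~\ref{lem:head}, and let $H\subseteq U$.
There are positive weights $b$ on $H$ and a probability vector $\pi$ on its
complement such that $\pi_j\le\theta$ for all $j\notin U$, and
\[
\Psi_{H,b}(\pi)\le(1+8\eps)F(\beta').
\]
\end{lemma}

\begin{proof}
Write $\beta$ for $\beta'$, and note that $\theta\le\alpha\eps^3/4$. We
construct $b$ and $\pi$ at random and bound the mean of $\Psi$.

Reveal the indicators of the stations outside $H$ one at a time, in
decreasing order of weight. At each stage let $B$ be the conditional mean of
$\sum_{i\notin H}\beta_is_i$ given what has been revealed. Stop as soon as
the next weight is at most $\eps^2B$. As long as no station outside $U$ has
been revealed, $B\ge\alpha\sum_{i\notin U}\beta_i>0$. By
Eq.~\eqref{eq:head}, every $j\notin U$ then satisfies
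\begin{equation}
\alpha\beta_j\le\theta B ,
\label{eq:light}
\end{equation}
and hence $\beta_j\le\eps^2B$. So no station outside $U$ is ever revealed.

At the stopping time let $J$ be the revealed set, and $I$ the set of
unrevealed stations outside $H$. Then
\begin{equation}
\beta_j\le\eps^2B\quad(j\in I),\qquad B\le2\beta_i/\eps^2\quad(i\in J).
\label{eq:split}
\end{equation}
For the second inequality, let $k$ be the last station revealed, which is
the lightest in $J$. Before it was revealed $B$ was less than
$\beta_k/\eps^2$, and revealing it raised $B$ by at most $\beta_k$. Define
\[
b_i=\beta_i/B\ \ (i\in H),\qquad \pi_i=\beta_is_i/B\ \ (i\in J),\qquad
\pi_j=\alpha\beta_j/B\ \ (j\in I).
\]
Then $\pi$ is a probability vector, and $\pi_j\le\theta$ outside $U$ by
Eq.~\eqref{eq:light}.

Let $\E'$ denote expectation given the revealed indicators and those of $H$.
Under it the $s_j$, $j\in I$, are still independent with mean $\alpha$. Put
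\[
\bar R=\E'R,\qquad \bar S=\E'S=B+\sum_{i\in H}\beta_is_i,\qquad
W=\alpha q\sum_{j\in I}\beta_j^2\sigma_j^2 ,
\]
so that $\E'\|R\|^2=\|\bar R\|^2+W$. By Eq.~\eqref{eq:split},
$\alpha\sum_{j\in I}\beta_j^2\le\eps^2B^2$. Expanding and using the
Cauchy--Schwarz inequality,
\begin{align*}
\E'\big[\|R\|^2(S-\bar S)\big]
&=2\alpha q\sum_{j\in I}\beta_j^2\langle\bar R,x_j\rangle
+\alpha q(q-\alpha)\sum_{j\in I}\beta_j^3\sigma_j^2\\
&\le2\eps B\,\|\bar R\|\sqrt W+\eps^2BW
\ \le\ 2\eps\bar S\,\big(\|\bar R\|^2+W\big).
\end{align*}
By convexity $S^{-2}\ge\bar S^{-2}\{1-2(S-\bar S)/\bar S\}$ for $S>0$, while
$R=0$ for $S=0$. Therefore
\begin{equation}
\E'\|R/S\|^2\ge(1-4\eps)\,\frac{\|\bar R\|^2+W}{\bar S^2}.
\label{eq:tangent}
\end{equation}

The ratio in Eq.~\eqref{eq:psi} equals
$\{\|\bar R\|^2+\lambda B^2\sum_{i\notin H}\sigma_i^2g(\pi_i)\}/\bar S^2$.
For $j\in I$ we have $\lambda B^2g(\pi_j)\le\alpha q\beta_j^2$. For $i\in J$,
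Eq.~\eqref{eq:split} gives
\[
\lambda B^2g(\pi_i)\le2\lambda\theta B\beta_is_i
\le4\lambda\theta\eps^{-2}\beta_i^2s_i\le\eps q\,\beta_i^2s_i ,
\]
and $\beta_i^2s_i/\bar S^2\le\E'w_i^2$ by Jensen's inequality. By
Eq.~\eqref{eq:tangent} the ratio is therefore at most
\[
(1-4\eps)^{-1}\E'\|R/S\|^2+\eps q\sum_i\sigma_i^2\,\E'w_i^2 .
\]
Take expectations and use Eq.~\eqref{eq:diag}. The mean of
$\Psi_{H,b}(\pi)$ over the revealed indicators is at most
$\{(1-4\eps)^{-1}+\eps\}F\le(1+8\eps)F$, so some outcome satisfies this
bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Take any positive $\beta$, and $\beta',U$ from Lemma~\ref{lem:head}. Let $H$
be maximal among the processed sets contained in $U$. Such sets exist, since
the empty set is one. By Lemma~\ref{lem:relax} and Eq.~\eqref{eq:net} there
are $b\in\mathcal N_H$ and a probability vector $\pi$, with
$\pi_j\le\theta$ outside $U$, such that
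\[
\Psi_{H,b}(\pi)\le(1+8\eps)F(\beta')+\delta\,\mathbf 1_{H\ne\emptyset}.
\]
Let $\pi^\circ$ be the solution computed for this pair $(H,b)$. No station
$i$ with $\pi_i^\circ=\theta$ belongs to $U$. Otherwise we would have
$|H|<D$, and the larger set $H\cup\{i\}\subseteq U$ would have been
processed.

So $\pi$ obeys every cap that $\pi^\circ$ attains. It follows that
$\pi^\circ+t(\pi-\pi^\circ)$ is capped for small $t>0$, and convexity gives
$\Psi_{H,b}(\pi^\circ)\le\Psi_{H,b}(\pi)$. In both cases of
Lemma~\ref{lem:head} the score of this triple is at most
\[
\{(1+8\eps)(1+3\eps)+2\eps\}F(\beta)\le(1+16\eps)F(\beta).
\]
Since $\beta$ was arbitrary, Eq.~\eqref{eq:score} shows that the returned
weights have $F\le(1+30\eps)F^*$.
\end{proof}

\section{Computational hardness}

We use the minimum monotone satisfying assignment problem of depth three.
There are variables $1,\dots,m$. A \emph{term} is a nonempty set of
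variables, and a \emph{clause} is a nonempty list of terms. Terms in
different clauses are regarded as distinct. Given one or more clauses, a set
of variables is \emph{satisfying} if it contains some term of every clause.
Let $\OPT$ be the least size of such a set. \citet{Dinur2004} proved that,
for every fixed $0<c<1$, it is NP-hard to approximate $\OPT$ within
$2^{(\log M)^c}$, where $M$ is the size of the instance; see also
\citet[Section 1.1]{Chlamtac2023}. We shall construct in polynomial time a
network with
\begin{equation}
\OPT/8\le F^*\le2\,\OPT .
\label{eq:gap}
\end{equation}

The stations are arranged in levels. Their errors grow from one level to the
next just fast enough to offset the small probability that all earlier
levels are silent. Every level then counts equally in the MSE. The first
level enforces linear equations on the weights, and the later ones charge a
fixed amount for each variable that is used.

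\subsection{Construction of the network}

Let $M$ be an even integer, at least the total number of variables, clauses,
terms and pairs $(t,j)$ with $j\in t$. We also take $M$ larger than a
constant depending on $\alpha$. Put $\eta=M^{-4}$ and $N=M^{64}$.

Let $\mathcal K$ contain four symbols $u_j,v_j,u_j',v_j'$ for each variable,
one symbol for each term $t$, one for each pair $(t,j)$, and a further
symbol $*$. For unknowns $y(k)$, $k\in\mathcal K$, consider the equations
\begin{equation}
y(v_j)=\frac1{4M},\qquad \sum_{t\in\mathcal C}y(t)=1,\qquad
y(t)+y(t,j)-y(u_j)=0,\qquad \sum_{k\in\mathcal K}y(k)=5M ,
\label{eq:system}
\end{equation}
taken over all variables $j$, clauses $\mathcal C$ and pairs $(t,j)$. Write
them as $Ay=f$. There are at most $4M+1$ unknowns, the columns satisfy
$1\le\|A_k\|\le\sqrt{M+1}$, and $5M\le\|f\|\le6M$.

Add one more symbol $0$, and give each symbol $k$ a level $l(k)$ and a
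vector $X_k$ as follows. Here $e_j$ is the $j$th coordinate vector of
$\mathbb R^m$.
\begin{center}
\begin{tabular}{lll}
\hline
symbol $k$ & level $l(k)$ & vector $X_k$\\
\hline
$0$ & $0$ & $(-f/\eta,\ 0)$\\
$u_j'$ & $2j-1$ & $(\eta A_k,\ -e_j)$\\
$v_j'$ & $2j-1$ & $(\eta A_k,\ 0)$\\
$u_j$ & $2j$ & $(\eta A_k,\ e_j)$\\
$v_j$ & $2j$ & $(\eta A_k,\ 0)$\\
all others & $2m+1$ & $(\eta A_k,\ 0)$\\
\hline
\end{tabular}
\end{center}
Each symbol is represented by a group of $N$ stations. Let $n_l$ be the
number of stations at levels less than $l$, and $\omega_l=q^{-n_l/2}$. Every
station of group $k$ has the error vector $\omega_{l(k)}X_k$. Then
$n\le M^{66}$, the matrix $C$ is rational and computable in polynomial time,
and $\log\kappa=O(n)$.

For any positive weights, let $z(k)$ be $\omega_{l(k)}$ times the total
weight reported by group $k$. Define
\[
P_l=\sum_{l(k)\ge l}z(k)X_k,\qquad
S_l=\sum_{l(k)\ge l}z(k)\frac{\omega_l}{\omega_{l(k)}},\qquad
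Z_l=\sum_{l(k)=l}z(k).
\]
If $l$ is the first level with a report, then $R/S=\omega_lP_l/S_l$. The
earlier levels are all silent with probability $\omega_l^{-2}$,
independently of $P_l$, $S_l$ and $Z_l$. Hence
\begin{equation}
F(\beta)=\E\,\Phi(z),\qquad
\Phi(z)=\sum_{l:\,Z_l>0}\frac{\|P_l\|^2}{S_l^2}.
\label{eq:Phi}
\end{equation}
Every level has at least $N$ stations, so
\begin{equation}
Z_l\le S_l\le Z_l+q^{N/2}\sum_{k\in\mathcal K}z(k).
\label{eq:SZ}
\end{equation}

\subsection{A lower bound for all weights}

With probability at least $1/2$ every level has a report. We show that
$\Phi(z)\ge\OPT/4$ on this event. We may assume $\Phi(z)\le M$. Since $\Phi$
is unchanged when $z$ is rescaled, we may also assume $S_0=\eta^2$. Put
$\rho=z(0)/\eta^2\le1$. The first block of $P_0$ is $\eta(Az-\rho f)$, so
\[
\|Az-\rho f\|\le\eta\sqrt M\le M^{-3}.
\]
The last equation of \eqref{eq:system} gives
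$\sum_{k\in\mathcal K}z(k)\le6M$. By Eq.~\eqref{eq:SZ},
$S_l-Z_l\le6Mq^{N/2}\le\eta^2/4$ for all $l$. In particular $\rho\ge3/4$.

By the second equation each clause has a term $t$ with
$z(t)\ge(3/4-M^{-3})/M$. By the third, every $j$ in this term has
$z(u_j)\ge z(t)-M^{-3}\ge1/(2M)$. So the set
$J=\{j:z(u_j)\ge1/(2M)\}$ is satisfying. For $j\in J$ the first equation
gives
\[
S_{2j}\le z(u_j)+\frac1{4M}+M^{-3}+\frac{\eta^2}4\le2z(u_j).
\]
The coordinate of $P_{2j}$ along $e_j$ is $z(u_j)$, so level $2j$
contributes at least $1/4$ to $\Phi$. Thus $\Phi\ge\OPT/4$, and
$F^*\ge\OPT/8$.

\subsection{Weights from a satisfying set}

Let $J$ be a smallest satisfying set. Put
\[
y(u_j)=y(u_j')=\mathbf 1_{j\in J},\qquad y(v_j)=1/(4M),\qquad y(v_j')=1,
\qquad y(0)=\eta^2 .
\]
In each clause set $y(t)=1$ for one term contained in $J$, and $y(t)=0$ for
the others. Equations \eqref{eq:system} then determine $y(t,j)\in\{0,1\}$
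and $y(*)\in[M,5M]$.

We have $P_0(y)=0$ and $Z_0(y)=M^{-8}$. For $l\ge1$ we have
$Z_l(y)\ge1/(4M)$, and the first block of $P_l(y)$ has length at most
$5M\eta\sqrt{M+1}=O(M^{-5/2})$. In the second block $u_j$ and $u_j'$ cancel,
unless $l=2j$ with $j\in J$. In that case the block is $e_j$ and
$Z_l(y)\ge1$. Therefore, at every level,
\begin{equation}
\|P_l(y)\|/Z_l(y)\le\mathbf 1_{l/2\in J}+O(M^{-3/2}).
\label{eq:ideal}
\end{equation}

Give each station of group $k$ the weight
$\{y(k)+M^{-16}\}/(\alpha N\omega_{l(k)})$. By Hoeffding's inequality, the
number of reports in every group is within a factor $1\pm M^{-16}$ of
$\alpha N$, except with probability at most $(8M+4)e^{-2\alpha^2M^{32}}$.
When this holds, $|z(k)-y(k)|\le7M^{-15}$. Since
$\sum_k\|X_k\|=O(M^5)$, it follows that
\[
\|P_l(z)-P_l(y)\|=O(M^{-10}),\qquad S_l(z)\ge(1-M^{-16})Z_l(y).
\]
As $Z_l(y)\ge M^{-8}$, the bound \eqref{eq:ideal} also holds for
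$\|P_l(z)\|/S_l(z)$. Summing the squares gives
$\Phi(z)\le|J|+O(M^{-1/2})$.

On the exceptional event we still have $z(k)\le6M/\alpha$, and every nonzero
$Z_l$ is at least $M^{-80}$. So $\Phi$ is bounded there by a polynomial in
$M$, and this event contributes $o(1)$ to Eq.~\eqref{eq:Phi}. Hence
$F^*\le\OPT+1\le2\,\OPT$, which completes the proof of Eq.~\eqref{eq:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Eq.~\eqref{eq:gap}, an estimate of $F^*$ within a factor $\tau$ gives an
estimate of $\OPT$ within $O(\tau)$. The same is true of weights with
$F(\beta)\le\tau F^*$, because $F(\beta)$ can be evaluated within an
absolute constant factor in polynomial time (Appendix~2). Since
$n\le M^{66}$, part (a) follows from the theorem of Dinur and Safra with any
exponent between $c$ and $1$.

Composing the reductions maps a 3-CNF formula in $\nu$ variables to networks
with $\log\kappa=O(\nu^a)$ for some constant $a$. An algorithm as in (b)
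with $c<1/a$ would decide satisfiability in time $e^{o(\nu)}$. This proves
(b).

For (c), add $\Gamma=\max_i\sigma_i^2$ to every entry of $C$. The new matrix
has $\kappa\le2$, and $F$ increases by the known constant $p\Gamma$. With
$\eps=1/(\Gamma+2M)$, the quantity $\log(1/\eps)$ is polynomial in $M$, and
relative accuracy $\eps$ solves the original problem with additive error at
most one. By Eq.~\eqref{eq:gap} this again gives $\OPT$ within a constant
factor.
\end{proof}

Adding the identity matrix to $C$ raises $F$ by at most one. So the theorem
also holds when all stations carry independent instrument noise of the same
variance, as in the model of \citet{Seshadri2018}.

\section{Discussion}

Any fixed positive probability of missing data turns OA from a convex
problem into one that is NP-hard even to approximate. Neither the size of
the network nor its correlations can cause this hardness of approximation
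alone. It requires stations of very unequal quality, so that rare reporting
patterns carry much of the error. The networks of Section~4 have
exponentially large $\kappa$ and are not meant to resemble real ones.
Theorem~\ref{thm:scheme} shows that large $\kappa$ cannot be avoided in such
examples.

For practice, the simplest consequence is Proposition~\ref{prop:qp}. One
solves a single quadratic program and evaluates its solution by the integral
in Eq.~\eqref{eq:exact}. The lower bound then certifies how much any other
weights could gain. If the gap is large, the general algorithm refines the
answer by treating exactly those stations that reach the cap. Its worst-case
constants are very large, and we have not tested it numerically.

We have assumed known second moments, independent reporting with a common
probability, and positive weights chosen in advance. Weights recomputed for
each reporting pattern form a different class of estimators, to which
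Theorem~\ref{thm:floor} need not apply. Within the present setting, we have
not determined the best power of $\log\kappa$ in the exponent of the running
time, or whether time polynomial in $1/\eps$ is possible for fixed $\alpha$
and $\kappa$.

\section*{Appendix 1: A finite set of trial weights}

We prove Lemma~\ref{lem:net}. Sort the coordinates of $c$ and put
$G=m/\eta$. Wherever the ratio of consecutive coordinates exceeds $G$,
reduce it to $G$, keeping the other consecutive ratios fixed. These places
divide the coordinates into blocks, within which ratios are unchanged.

Given a nonempty set $A$ of coordinates, let $A_0$ be its intersection with
the heaviest block that it meets. Both before and after the change,
$A\setminus A_0$ carries a share of at most $m/G=\eta$ of the weight of $A$.
So both rescaled restrictions to $A$ are within $2\eta$ in $\ell_1$ of the
common rescaled restriction to $A_0$.

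Now scale the least coordinate to one, so that all lie in $[1,G^m]$. Round
each down to $\lceil\log_2(1/\eta)\rceil+1$ significant binary digits. This
changes each coordinate by a factor of at most $1+\eta$, and each rescaled
restriction by at most $\eta$ in $\ell_1$. The total error is at most
$5\eta$. Each coordinate has $(2m/\eta)^{O(1)}$ possible values, and we list
all their combinations.

\section*{Appendix 2: Evaluating the error of given weights}

For rational positive weights and $t>0$ put
$\Pi_t=\prod_i(1+t\beta_is_i)^{-3}$. Then
$e^{-3tS}\le\Pi_t\le(1+tS)^{-3}$. Let $t$ run over the integer powers of two
between $1/(2\sum_i\beta_i)$ and $1/\min_i\beta_i$. There are polynomially
many of these. If $S>0$, one of them has $1/2\le tS\le1$, and so
\[
\frac{e^{-3}}{4S^2}\le\sum_tt^2\Pi_t
\le\frac1{S^2}\sum_t\frac{(tS)^2}{(1+tS)^3}\le\frac4{S^2}.
\]
Hence $\sum_tt^2\,\E(\|R\|^2\Pi_t)$ is within an absolute constant factor of
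$F(\beta)$. Under the probability with density proportional to $\Pi_t$ the
indicators are independent, with explicit rational means. Each term can
therefore be computed exactly in polynomial time, as in
Lemma~\ref{lem:exact}.

\end{document}
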